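# Third Degree Price Discrimination When Free Data Crowd Out Costly Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist facing finitely many consumer valuations receives a market segmentation for free. She can then buy more information at a cost proportional to the expected reduction in Shannon entropy. I ask whether the gift can lower her revenue by displacing information she would have bought, and I show that it never can. This property singles out entropy. With three or more valuations, every other symmetric, smooth measure of uncertainty with negative definite Hessian admits valuations, a market and a cost level at which free data lower revenue. Under entropy costs, I also find in closed form a gift that maximizes consumer surplus. It serves everyone and weakly lowers the price quoted to every type, in the sense of stochastic dominance. When it is used, every type weakly gains from a higher cost of information.

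## 1 Introduction

Firms learn about their customers in two ways. Some data are handed to them, as when a platform labels its users or a university certifies its students. Other data must be bought. Whoever hands over the first kind usually cannot prevent the purchase of the second, but can influence it.

Bergemann, Brooks and Morris (2015), BBM below, study the first channel. Free segmentations attain every pair of consumer and producer surplus in a triangle whose base is the uniform monopoly profit. Tekdir (2024) studies the second channel, with a monopolist who pays for entropy reduction. He shows that she always buys information when she is indifferent between two prices. BBM build their segmentations out of exactly such indifferences, so their construction unravels at every finite cost level. What can free data achieve when the monopolist can buy more?

Her profit net of information costs cannot fall. Her revenue, which is what consumers pay, is another matter. A gift might persuade her to settle for less useful information, giving up revenue in order to save on data. I obtain three main results, for any finite set of valuations.

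First, under entropy costs no gift lowers revenue (Proposition 1). The revenue she earns when left alone replaces the uniform monopoly profit as the floor of the attainable region.

Second, consumers can still obtain lower prices (Proposition 2). An optimal gift reports a random lower bound on each consumer's valuation, after which the monopolist buys nothing and charges the report. Every type faces stochastically weakly lower prices. Unless she would have charged everyone the lowest valuation anyway, consumer surplus and revenue both rise strictly, because consumers who used to be priced out now buy. Tekdir finds that costlier information can hurt consumers. Once the gift is chosen in this way, it cannot hurt any type.

Third, the revenue floor characterizes entropy (Proposition 5). With at least three valuations, it fails for every other symmetric, smooth measure of uncertainty with negative definite Hessian.

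For entropy costs I also compute the lowest attainable total surplus (Proposition 3). This completes the exact ranges of consumer, producer and total surplus, and identifies which parts of the boundary of BBM's triangle survive (Proposition 4).

### 1.1 Related Literature

The model combines those of BBM and Tekdir (2024). Tekdir gives optimality conditions for any number of types and welfare results for two types, with no free information. The idea of filling a low-price segment with high types until the seller's constraints bind comes from BBM. The concave envelope in Section 3 is a form of ironing, as in Myerson (1981).

The closest work on the interaction of free and costly information is Matysková and Montes (2021). For general decision problems, they show that a sender can restrict attention to signals after which the receiver does not learn, and that under entropy costs this restriction is linear. Lemma 1(b) is their reduction specialized to pricing. The contribution here is what follows from it: the revenue floor, its converse, and the explicit optima with their type-by-type comparisons.

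Pareto improvements from segmentation appear in Haghpanah and Siegel (2023) and Ali, Lewis and Vasserman (2023), where the seller cannot buy information. Fallah et al. (2024) study how privacy constraints reshape the triangle. Terstiege and Wasser (2020) design information that a seller does not wish to extend, but their information goes to the buyer.

I use the optimality conditions of Matějka and McKay (2015), Caplin and Dean (2013) and Caplin, Dean and Leahy (2019). Caplin, Dean and Leahy (2022) characterize entropy by an invariance axiom on choice, whereas Proposition 5 uses an inequality about monopoly revenue. Its proof describes a cost locally by a quadratic form, as Hébert and Woodford (2021) do.

Section 2 presents the model. Section 3 solves the monopolist's problem and establishes the revenue floor. Section 4 studies welfare, Section 5 turns to other costs, and Section 6 concludes. All proofs are in Section 7.

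## 2 Model

A monopolist with zero marginal cost faces a unit mass of consumers with unit demand. Valuations lie in $\Omega=\{\omega_1,\dots,\omega_K\}$, where $K\ge2$ and $0<\omega_1<\dots<\omega_K$. A *market* is a probability vector on $\Omega$. The aggregate market $\mu^*$ has full support. Write
$$D_i=\sum_{l\ge i}\mu^*_l,\qquad D_{K+1}=0,\qquad \bar\omega=\sum_l\mu^*_l\omega_l,\qquad \Pi=\max_i\omega_iD_i .$$
A consumer buys when the price is at most his valuation. The revenue from price $\omega_j$ in market $\nu$ is therefore $s_j\cdot\nu$, where $s_{jl}=\omega_j\mathbf 1\{l\ge j\}$.

A *plan* for a market $\nu$ splits it into finitely many segments, which are markets averaging to $\nu$, and assigns each a price in $\Omega$. The plan costs
$$k\,\big(H(\nu)-\mathbb E[H(\text{segment})]\big),\qquad 0<k<\infty .$$
It is *optimal* if it maximizes revenue minus cost. Until Section 5, $H(\nu)=-\sum_l\nu_l\ln\nu_l$.

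So far this is Tekdir's model. I add a first stage, run by an intermediary who observes valuations and commits to a reporting rule.

**Definition 1.** A *disclosure* is a split of $\mu^*$ into finitely many segments, which the monopolist observes at no cost. She then uses an optimal plan in each disclosed segment. An *outcome* is a nonnegative matrix $\pi$ with $\sum_j\pi_{jl}=\mu^*_l$, where $\pi_{jl}$ is the mass of type $\omega_l$ quoted the price $\omega_j$. It is *attainable* if some disclosure produces it.

Sales at price $\omega_j$ are $m_j=\sum_{l\ge j}\pi_{jl}$. Producer, consumer and total surplus are
$$PS=\sum_j\omega_jm_j,\qquad CS=\sum_{j\le l}(\omega_l-\omega_j)\pi_{jl},\qquad TS=PS+CS .$$
As in Tekdir's treatment of the surplus triangle, $PS$ and $TS$ are gross of information costs. In particular, $PS$ is revenue.

The analysis rests on a change of variable. Define
$$x_i=\frac1{e^{\omega_i/k}-1},\qquad x_{K+1}=0,\qquad \kappa_j(x)=\min\Big\{\frac{x}{x_j},\ \frac{1+x}{1+x_j}\Big\}.$$
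The numbers $x_i$ decrease in $i$. The first term in $\kappa_j$ is the smaller one when $x\le x_j$.

**Lemma 1.**

*(a) Every market has a unique optimal plan, once segments with the same price are merged.*

*(b) An outcome is attainable if and only if*
$$\sum_{l\ge i}\pi_{jl}\le m_j\,\kappa_j(x_i)\qquad\text{for all }i,j. \tag{1}$$
*It is then produced by disclosing its nonzero rows as segments, after which the monopolist buys no information.*

*Proof.* See Section 7.1.

In BBM the corresponding bound is $m_j\omega_j/\omega_i$, which stops the monopolist from changing her price. Condition (1) also stops her from investigating.

## 3 Solving the Monopolist's Problem

### 3.1 Without Disclosure

Plot demand $D_i$ against $x_i$. Let $C$ be the smallest nondecreasing concave function on $[0,\infty)$ with $C(x_i)\ge D_i$ for $i=1,\dots,K+1$. It is piecewise linear, vanishes at $0$, and equals $1$ on $[x_1,\infty)$. Its kinks occur only at points $x_i$ with $C(x_i)=D_i$.

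Let $z_i$ be the slope of $C$ on $[x_{i+1},x_i]$, and set $z_0=0$. Then $0<z_1\le\dots\le z_K$.

**Lemma 2.** *For each $i\le K$,*
$$\sum_{l\ge i}\frac{\mu^*_l}{z_l}\le x_i,\quad\text{with equality if }z_i>z_{i-1}. \tag{2}$$
*For $2\le i\le K$, the ratio $\theta_i=z_{i-1}/z_i$ satisfies*
$$\theta_i=\min\Big\{1,\ \max_{a<i<b\le K+1}\frac{D_a-D_i}{D_i-D_b}\cdot\frac{x_i-x_b}{x_a-x_i}\Big\}, \tag{3}$$
*and is nondecreasing in $k$.*

*Proof.* See Section 7.1.

The monopolist's own solution truncates these slopes from below. Put
$$\lambda=\max_i\frac{D_i}{1+x_i},\qquad \zeta_i=\max\{z_i,\lambda\},\qquad \varepsilon_j=\zeta_j-\zeta_{j-1}.$$

**Lemma 3.** *Without disclosure, the outcome is*
$$\pi^0_{jl}=\frac{\mu^*_l\,\varepsilon_j}{\zeta_l}\big(x_j+\mathbf 1\{j\le l\}\big). \tag{4}$$
*There is a smallest index $r$ with $z_r>\lambda$, and the sales $m^0$ of this outcome satisfy*
$$\sum_jm^0_j\kappa_j(x)=\begin{cases}C(x),&x\le x_r,\\ \lambda(1+x),&x\ge x_r.\end{cases} \tag{5}$$

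*Proof.* See Section 7.1.

Write $CS^0$ and $PS^0$ for the surpluses of $\pi^0$.

### 3.2 With Disclosure

**Proposition 1.** *Under entropy costs, every attainable outcome has $PS\ge PS^0$, with equality if and only if $m=m^0$. More generally, splitting the segments of any disclosure further never lowers revenue.*

*Proof.* See Section 7.2.

Blackwell's theorem does not give this result, because the monopolist changes her purchases in response to the gift. The proof instead adds up the constraints (1), which forces the function $\sum_jm_j\kappa_j$ to lie above demand. Equation (5) shows that the monopolist, left alone, chooses the pointwise smallest such function. Finally, revenue turns out to be a positive linear functional of that function.

## 4 Welfare Analysis

Consider the following *ladder disclosure*. Start each consumer at his true valuation. Whenever he stands at $\omega_i$ with $i\ge2$, move him down to $\omega_{i-1}$ with probability $\theta_i$, and otherwise stop. Report the valuation at which he ends. The mass of type $\omega_l$ reported as $\omega_j$ is
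$$\pi^*_{jl}=\mu^*_l\,\frac{z_j-z_{j-1}}{z_l}\,\mathbf 1\{j\le l\}. \tag{6}$$

**Proposition 2.** *Under entropy costs:*

*(a) After the ladder disclosure, the monopolist buys nothing and charges the reported valuation. This maximizes consumer surplus over all disclosures, and*
$$PS^*=\sum_j\omega_jx_j(z_j-z_{j-1}),\qquad CS^*=\bar\omega-PS^* .$$
*Every maximizer serves all consumers and has the same sales at each price.*

*(b) Every type's quoted price is weakly lower under $\pi^*$ than under $\pi^0$, in the sense of first-order stochastic dominance. Unless $\pi^0$ quotes $\omega_1$ to everyone, both $CS^*>CS^0$ and $PS^*>PS^0$.*

*(c) Every type's price under $\pi^*$ is stochastically nonincreasing in $k$. Hence every type's expected surplus is nondecreasing in $k$.*

*Proof.* See Section 7.2.

Part (c) bears on privacy regulation. In Tekdir's two-type analysis, cheaper data can help consumers because they induce the monopolist to open a low-price segment. An intermediary acting for consumers can open that segment itself. The monopolist's access to data is then only a constraint on the intermediary.

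**Example 1.** Let $\Omega=\{1,2,3\}$ with equal shares, and let $k=1/\ln2$. Then $x=(1,\frac13,\frac17)$, $z=(\frac12,\frac74,\frac73)$ and $\lambda=\frac12$. The ladder has $\theta_2=\frac27$ and $\theta_3=\frac34$. The first three rows below give the probabilities of the prices $1$, $2$ and $3$.

| | No disclosure | Ladder disclosure |
|---|---|---|
| Type 1 | $(0,\ 5/6,\ 1/6)$ | $(1,\ 0,\ 0)$ |
| Type 2 | $(0,\ 20/21,\ 1/21)$ | $(2/7,\ 5/7,\ 0)$ |
| Type 3 | $(0,\ 5/7,\ 2/7)$ | $(3/14,\ 15/28,\ 1/4)$ |
| $CS$ | $5/21$ | $5/12$ |
| $PS$ | $88/63$ | $19/12$ |

If the monopolist could not buy information, BBM's optimum would give consumers $2/3$.

A badly chosen gift can destroy surplus. To measure how much, let $T_i=\max_{h\ge i}D_h/(1+x_h)$, with $T_{K+1}=0$.

**Proposition 3.** *Under entropy costs, the lowest attainable total surplus is*
$$\underline{TS}=\sum_j\omega_j(1+x_j)(T_j-T_{j+1}).$$
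*It is attained by an outcome with $CS=0$.*

*Proof.* See Section 7.2.

BBM's triangle is the set $\{CS\ge0,\ PS\ge\Pi,\ CS+PS\le\bar\omega\}$. Let $W_k$ be the set of attainable pairs $(CS,PS)$ at cost level $k$.

**Proposition 4.** *Under entropy costs, $W_k$ is a convex polygon inside the triangle, with the following properties.*

*(a) The ranges of $CS$, $PS$ and $TS$ are exactly $[0,CS^*]$, $[PS^0,\bar\omega]$ and $[\underline{TS},\bar\omega]$. The set $W_k$ meets the efficient edge in the segment from $(0,\bar\omega)$ to $(CS^*,PS^*)$. It meets the edge $CS=0$ in the segment from $(0,\underline{TS})$ to $(0,\bar\omega)$.*

*(b) $W_k$ contains at most one point of the base $PS=\Pi$. It contains BBM's consumer-optimal corner if and only if $\pi^0$ quotes $\omega_1$ to everyone.*

*(c) Each interior point of the triangle belongs to $W_k$ for all sufficiently large $k$.*

*Proof.* See Section 7.2.

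## 5 General Cost Functions

Now let $H$ be any continuous, strictly concave function on markets. Call it *regular* if it is invariant under permutations of the $K$ coordinates and, on the interior of the simplex, is three times continuously differentiable with a negative definite Hessian on sum-zero vectors.

**Proposition 5.** *Fix $K\ge3$ and a regular $H$. Exactly one of the following holds.*

*(i) $H$ is a positive multiple of Shannon entropy plus a constant. Then no disclosure lowers revenue, for any $\Omega$, $\mu^*$ and $k$.*

*(ii) For some $\Omega$ with $K$ elements, some $\mu^*$ and some $k$, a disclosure with two segments strictly lowers revenue, however the monopolist breaks ties.*

*Proof.* See Section 7.2.

The reason is geometric. Near a market in which three prices tie, the Hessian of $H$ defines lengths and angles, and the three revenue vectors form a triangle. If this triangle is obtuse and $k$ is large, a suitable gift lowers revenue. Entropy always produces a right angle. Every other regular $H$ produces an obtuse angle somewhere.

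**Example 2.** Let $H(\nu)=-\frac12|\nu|^2$, $\Omega=\{1,2,6\}$ and $k=16$. Put
$$A_1=\tfrac1{24}(13,10,1),\qquad A_2=\tfrac1{24}(11,11,2),\qquad A_3=\tfrac1{24}(10,7,7).$$
For every market $\nu$ and each $j$,
$$s_j\cdot\nu+kH(\nu)=\tfrac1{12}(-47,-23,49)\cdot\nu-8|\nu-A_j|^2 .$$
Project a market onto the triangle $A_1A_2A_3$, with weights $q_j$ and residual $\xi$. By Jensen's inequality, the optimal plan uses the segments $A_j+\xi$ with weights $q_j$, provided these are markets.

The market $\mu^*=\frac1{48}(23,17,8)$ has weights $(\frac12,0,\frac12)$ and revenue $11/8$. Disclose it as two equal halves. The half $\frac1{24}(12,8,4)$ has the same weights and revenue. The half $\frac1{24}(11,9,4)$ has weights $(\frac29,\frac13,\frac49)$ and revenue $49/36<11/8$. Total revenue falls.

## 6 Conclusion

A monopolist who pays entropy costs cannot be induced by free data to collect less revenue. With three or more valuations, no other regular cost has this property in all markets. Under entropy costs she can nevertheless be induced to quote weakly lower prices to every type, by a disclosure that also maximizes consumer surplus.

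The welfare results assume a fully informed intermediary and measure surplus gross of information costs. I have not found a closed form for the whole lower boundary of $W_k$ between $(0,\underline{TS})$ and $(CS^*,PS^*)$. For a given market, it can be computed from (1) by linear programming.

## 7 Appendix

The proofs use one known result.

**Optimality conditions** (Caplin and Dean, 2013; Caplin, Dean and Leahy, 2019). *Under entropy costs, a plan is optimal if and only if there is $y\in\mathbb R^K_+$ such that every segment priced at $\omega_j$ equals $(y_le^{s_{jl}/k})_l$, and $\sum_ly_le^{s_{il}/k}\le1$ for every $i$.*

For a market without full support, this is applied on the support, with $y_l=0$ elsewhere. In the present model $e^{s_{il}/k}=1+\mathbf 1\{l\ge i\}/x_i$. With $Y_i=\sum_{l\ge i}y_l$, the inequalities become
$$Y_1+Y_i/x_i\le1. \tag{7}$$

### 7.1 Proof of Lemmas

**Proof of Lemma 1.** (a) Merging segments with the same price preserves revenue and weakly lowers cost. So $K$ segments suffice, and an optimal plan for a market $\nu$ exists by compactness.

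An equal mixture of two optimal plans is optimal, so one vector $y$ serves both. Let $q_j$ be the weight on price $\omega_j$ in either plan. A price outside the support of $\nu$ never maximizes revenue in a segment, so $q_j=0$ there. For $l$ in the support,
$$\nu_l=y_l\Big(1+\sum_{j\le l}q_j/x_j\Big).$$
This triangular system determines $q$, and $y$ determines the segments.

(b) Call $\nu$ *stable at $j$* if buying nothing and charging $\omega_j$ is optimal for $\nu$. The only candidate for $y$ has $y_l=\nu_l$ for $l<j$ and $y_l=\nu_lx_j/(1+x_j)$ for $l\ge j$. It satisfies (7) with equality at $j$. Writing $N_i=\sum_{l\ge i}\nu_l$, stability is therefore equivalent to
$$Y_i/x_i\le Y_j/x_j=N_j/(1+x_j)\quad\text{for all }i.$$
For $i\ge j$ we have $Y_i=N_ix_j/(1+x_j)$, and for $i<j$ we have $Y_i=N_i-N_j/(1+x_j)$. In both cases the condition reads $N_i\le N_j\kappa_j(x_i)$.

Each segment of an optimal plan is stable at its price, as witnessed by the plan's own $y$. Row $j$ of an attainable outcome is a nonnegative combination of markets stable at $j$, so it satisfies (1). Conversely, under (1) each nonzero row $j$, once normalized, is stable at $j$. If the rows are disclosed, part (a) implies that the monopolist buys nothing and charges $\omega_j$ in row $j$. ∎

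**Proof of Lemma 2.** Let $b$ be the first index above $i$ with $z_b>z_{b-1}$, or $K+1$ if there is none. Then $C(x_b)=D_b$ and $z_i=\dots=z_{b-1}$. Hence
$$\sum_{i\le l<b}\frac{\mu^*_l}{z_l}=\frac{D_i-D_b}{z_i}\le\frac{C(x_i)-C(x_b)}{z_i}=x_i-x_b,$$
with equality if $x_i$ is a kink. Downward induction gives (2).

For (3), set
$$S^+=\max_{a<i}\frac{D_a-D_i}{x_a-x_i},\qquad S^-=\min_{b>i}\frac{D_i-D_b}{x_i-x_b}.$$
If $S^+>S^-$, the point $(x_i,D_i)$ lies strictly below a chord between two other points. Then $x_i$ is not a kink, and $\theta_i=1$.

If $S^+\le S^-$, take the function through $(x_i,D_i)$ with slope $S^-$ on the left and $S^+$ on the right. It is increasing and concave, lies weakly above all the points, and touches one on each side of $x_i$. It therefore equals $C$ near $x_i$, and $\theta_i=S^+/S^-$. This proves (3).

Finally, $x_a-x_b=\int_{\omega_a}^{\omega_b}\big(4k\sinh^2(t/2k)\big)^{-1}dt$, where $\omega_{K+1}=\infty$. Thus
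$$\frac{x_i-x_b}{x_a-x_i}=\frac{\int_{\omega_i}^{\omega_b}h(t)\,dt}{\int_{\omega_a}^{\omega_i}h(t)\,dt},\qquad h(t)=\frac{\sinh^2(\omega_i/2k)}{\sinh^2(t/2k)}.$$
The function $\phi(u)=u\coth u$ is increasing, and $\partial_k\ln h(t)=\frac2k\big(\phi(t/2k)-\phi(\omega_i/2k)\big)$. So the numerator increases in $k$ and the denominator decreases. By (3), $\theta_i$ is nondecreasing in $k$. ∎

**Proof of Lemma 3.** Let $i$ attain the maximum defining $\lambda$. Then $\lambda x_i<D_i\le C(x_i)\le z_Kx_i$, so $r$ exists. The point $x_r$ is a kink of $C$ and maximizes $C(x)-\lambda x$. Therefore
$$D_r-\lambda x_r\ge D_i-\lambda x_i=\lambda .$$
The definition of $\lambda$ gives the reverse inequality, so $D_r=\lambda(1+x_r)$.

Define
$$\Psi(x)=\lambda x+\sum_j\varepsilon_j\min\{x,x_j\}.$$
This function vanishes at $0$, has slope $\zeta_i$ on $[x_{i+1},x_i]$, and has slope $\lambda$ beyond $x_1$. It therefore equals the right side of (5). Evaluating it at large $x$ gives
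$$\sum_j\varepsilon_jx_j=\lambda. \tag{8}$$

Set $y_l=\lambda\mu^*_l/\zeta_l$. For $i\ge r$, (2) gives $Y_i\le\lambda x_i$, with equality if $\varepsilon_i>0$. For $i<r$ we have $\varepsilon_i=0$. For all $i\le r$,
$$Y_i=D_i-D_r+\lambda x_r=D_i-\lambda\le\lambda x_i .$$
In particular $Y_1=1-\lambda$. So (7) holds for all $i$, with equality whenever $\varepsilon_i>0$.

For each $j$ with $\varepsilon_j>0$, the vector $(y_le^{s_{jl}/k})_l$ is thus a market. Give it weight $\varepsilon_jx_j/\lambda$ and price $\omega_j$. The resulting masses are (4). By (8), the weights sum to one and
$$\sum_j\pi^0_{jl}=\frac{\mu^*_l}{\zeta_l}\big(\lambda+\zeta_l-\lambda\big)=\mu^*_l .$$
This is a plan for $\mu^*$ that meets the optimality conditions, so it is the optimal plan.

Its sales are $m^0_j=\varepsilon_j(1+x_j)Y_j/\lambda=\varepsilon_jx_j(1+x_j)$. Since
$$\kappa_j(x)=\frac{x_jx+\min\{x,x_j\}}{x_j(1+x_j)}, \tag{9}$$
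equation (8) yields $\sum_jm_j^0\kappa_j=\Psi$. ∎

### 7.2 Proof of Propositions

**Proof of Proposition 1.** Let $m$ be the sales of an attainable outcome, and put $\Psi_m=\sum_jm_j\kappa_j$. Summing (1) over $j$ gives $\Psi_m(x_i)\ge D_i$. Since $\Psi_m$ is concave, nondecreasing and zero at $0$, it follows that $\Psi_m\ge C$.

Each ratio $\kappa_j(x)/(1+x)$ is nondecreasing. So for $x\ge x_r$,
$$\frac{\Psi_m(x)}{1+x}\ge\frac{D_r}{1+x_r}=\lambda .$$
By (5), $\Psi_m\ge\Psi_{m^0}$ everywhere.

It remains to recover revenue from $\Psi_m$. Let $J(x)=x(1+x)\ln(1+1/x)$ and
$$\rho(x)=-J''(x)=\frac1x+\frac1{1+x}-2\ln\Big(1+\frac1x\Big).$$
Then $\rho>0$, because the trapezoid rule strictly overestimates $\int_x^{x+1}dt/t$.

Both $J(x)$ and $xJ'(x)$ vanish as $x\to0$. As $x\to\infty$, $J'(x)\to1$ and $J(x)-x\to\frac12$. Integration by parts, followed by the limit $a\to\infty$, gives
$$\int_0^\infty\min\{x,a\}\rho(x)\,dx=J(a)-a,\qquad\int_0^\infty x\rho(x)\,dx=\frac12 .$$
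Define
$$\Lambda(g)=k\int_0^\infty g(x)\rho(x)\,dx+\frac k2\lim_{x\to\infty}\frac{g(x)}x .$$
By (9),
$$\Lambda(\kappa_j)=\frac{kJ(x_j)}{x_j(1+x_j)}=k\ln(1+1/x_j)=\omega_j .$$
Hence $PS=\Lambda(\Psi_m)\ge\Lambda(\Psi_{m^0})=PS^0$.

Equality requires $\Psi_m=\Psi_{m^0}$. The slope of $\Psi_m$ drops by $m_j/(x_j(1+x_j))$ at $x_j$, so equality holds exactly when $m=m^0$.

For the last claim, apply the inequality within each segment of the coarser disclosure, with $\Omega$ restricted to that segment's support. Segments containing a single type are unaffected. ∎

**Proof of Proposition 2.** (a) By (2) and (6), sales under $\pi^*$ are $m_j^*=(z_j-z_{j-1})x_j$. For $i>j$,
$$\sum_{l\ge i}\pi^*_{jl}\le(z_j-z_{j-1})x_i=m^*_j\kappa_j(x_i).$$
For $i\le j$ the left side equals $m^*_j$, and $\kappa_j(x_i)\ge1$. So (1) holds, and Lemma 1 gives the first claim.

Now take any attainable $\pi$. Form $\tilde\pi$ by quoting every nonbuyer his own valuation. This leaves $CS$ unchanged, serves everyone, and weakly raises each $m_j$. In row $j$ it does not change the mass of any type above $\omega_j$. Hence
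$$\sum_{l\ge i}\tilde\pi_{jl}\le\tilde m_j\min\{x_i/x_j,1\}. \tag{10}$$
Put $B(x)=\sum_j\tilde m_j\min\{x/x_j,1\}$. Summing (10) gives $B(x_i)\ge D_i$, so $B\ge C$. Comparing slopes shows that $C(x)=\sum_jm^*_j\min\{x/x_j,1\}$. Direct integration gives
$$k\int_0^\infty\frac{\min\{x/x_j,1\}}{x(1+x)^2}\,dx=k\ln(1+1/x_j)=\omega_j .$$
Integrating $B\ge C$ against this positive weight yields $\sum_j\omega_j\tilde m_j\ge PS^*$. Thus $CS=\bar\omega-\sum_j\omega_j\tilde m_j\le CS^*$.

If equality holds, then $B=C$ and $\tilde m=m^*$. Suppose that $\pi_{jl}>0$ for some $l<j$. By (1), $m_j>0$. So $m_j^*>0$, the point $x_j$ is a kink of $C$, and $B(x_j)=D_j$. But $\tilde m_l>m_l$, so (10) is strict for row $l$ at index $j$. This gives $B(x_j)>D_j$, a contradiction. Every maximizer therefore serves everyone and has sales $m^*$.

(b) Under $\pi^*$, type $\omega_l$ is quoted at most $\omega_j$ with probability one if $j\ge l$, and with probability $z_j/z_l$ if $j<l$. Under $\pi^0$, for $j<l$, equations (4) and (8) show that this probability is
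$$\frac1{\zeta_l}\sum_{h\le j}\varepsilon_h(1+x_h)\le\frac{(\zeta_j-\lambda)+\lambda}{\zeta_l}=\frac{\zeta_j}{\zeta_l}.$$
The left side is zero if $j<r$. The right side equals $z_j/z_l$ if $j\ge r$. This proves dominance.

If $\pi^0$ uses a price above $\omega_1$, then by (4) some consumers of type $\omega_1$ do not buy. Part (a) gives $CS^*>CS^0$. Total sales differ, so $m^*\ne m^0$, and Proposition 1 gives $PS^*>PS^0$.

(c) For $j<l$, the probability $z_j/z_l=\theta_{j+1}\cdots\theta_l$ is nondecreasing in $k$ by Lemma 2. ∎

**Proof of Proposition 3.** Let $\pi$ be attainable. For all $i$ and $j$,
$$\frac1{1+x_i}\sum_{l\ge i}\pi_{jl}\le\sum_{l\ge\max\{i,j\}}\frac{\pi_{jl}}{1+x_l}.$$
For $i\ge j$ this holds because $1/(1+x_l)$ increases in $l$. For $i<j$, (1) bounds the left side by its value at $i=j$.

Let $\beta_l=\sum_{j\le l}\pi_{jl}$ be the mass of type $\omega_l$ that buys, and put $Q_i=\sum_{l\ge i}\beta_l/(1+x_l)$. Summing over $j$ gives $Q_i\ge D_i/(1+x_i)$. Since $Q$ is nonincreasing, $Q_i\ge T_i$.

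The numbers $g_l=\omega_l(1+x_l)=\omega_l/(1-e^{-\omega_l/k})$ are positive and increasing. With $g_0=0$,
$$TS=\sum_l(g_l-g_{l-1})Q_l\ge\sum_l(g_l-g_{l-1})T_l=\underline{TS}.$$

To attain the bound, set $m_j=(1+x_j)(T_j-T_{j+1})$. If $m_j>0$, then $T_j=D_j/(1+x_j)$ and $T_{j+1}\ge D_{j+1}/(1+x_j)$. Hence $m_j\le\mu^*_j$. Put $\pi_{jj}=m_j$, and $\pi_{jl}=0$ for $l>j$.

The remaining mass $\mu^*_i-m_i$ of each type must be placed in rows $j>i$. Condition (1) requires
$$\sum_{i\le l<j}\pi_{jl}\le(T_j-T_{j+1})(x_i-x_j)\qquad(i<j).$$
Place the types in the order $i=K,K-1,\dots,1$. Each row's capacity on the right weakly grows as $i$ falls. At step $i$, the total capacity is
$$\sum_{j\ge i}(T_j-T_{j+1})(x_i-x_j)=(1+x_i)T_i-\sum_{j\ge i}m_j\ge\sum_{l\ge i}(\mu^*_l-m_l).$$
So type $\omega_i$ fits into the capacity left by the higher types. The resulting outcome is attainable, with $CS=0$ and $TS=\underline{TS}$. ∎

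**Proof of Proposition 4.** By Lemma 1, $W_k$ is a linear image of a polytope. Uniform pricing is always available, so $PS^0\ge\Pi$ and $W_k$ lies in the triangle. Full disclosure attains $(0,\bar\omega)$. Part (a) now follows from convexity and Propositions 1–3.

(b) Suppose an attainable $\pi$ has $PS=\Pi$. Proposition 1 gives $PS^0=\Pi$ and $m=m^0$. The monopolist's net profit without disclosure is at least $\Pi$, so she spends nothing. By strict concavity all her segments equal $\mu^*$, and by Lemma 1(a) she uses a single price.

Thus $m$ is concentrated on that price, and (1) forces all other rows of $\pi$ to vanish. Hence $\pi=\pi^0$. This outcome is efficient exactly when the price is $\omega_1$. Conversely, if $\pi^0$ quotes $\omega_1$ to everyone, then $\Pi=\omega_1$ and $\pi^0$ attains the corner.

(c) We have $\omega_jx_j\le k$, and $k/x_i\to\omega_i$ as $k\to\infty$. Therefore
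$$\Pi\le PS^*\le kz_K=\max_{i\le K}\frac{kD_i}{x_i}\to\Pi,\qquad \Pi\le\underline{TS}\le\omega_K(1+x_K)T_1\to\Pi .$$
So three points of the convex set $W_k$ converge to the three corners of the triangle. ∎

**Proof of Proposition 5.** If $H$ has the form in (i), Proposition 1 applies after rescaling $k$, and (ii) fails. Suppose that $H$ does not have this form. I show that (ii) holds.

*Step 1: a market at which $H$ differs from entropy.* Let $f=-H$, and let $V$ be the space of sum-zero vectors. At an interior market $\mu$, equip $V$ with the inner product $\langle u,v\rangle=f''(\mu)[u,v]$. For $s\in\mathbb R^K$, let $\hat s\in V$ represent the functional $v\mapsto s\cdot v$. Then $\hat s=0$ exactly when $s$ is constant. Put $\Gamma_{ij}=\langle\hat e_i,\hat e_j\rangle$, where the $e_i$ are the unit vectors. The rows of $\Gamma$ sum to zero.

I claim that for some interior $\mu$ and some $i\ne j$,
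$$-\frac{\Gamma_{ij}}{\mu_j}<\frac{\Gamma_{ii}}{1-\mu_i}. \tag{11}$$
The right side is the $\mu_j$-weighted average of the left side over $j\neq i$. So if (11) never holds, the two sides are always equal. Since $\Gamma_{ij}=\Gamma_{ji}$, the matrix $\Gamma$ is then a positive multiple of $\operatorname{diag}(\mu)-\mu\mu^\top$ at each $\mu$.

This last matrix is the one generated by $f_0(\mu)=\sum_l\mu_l\ln\mu_l$. As $\Gamma$ determines the inner product, $f''=\gamma f_0''$ on $V$ for a positive $C^1$ function $\gamma(\mu)$. Symmetry of third derivatives gives
$$\gamma'[u]\,f_0''[v,v]=\gamma'[v]\,f_0''[u,v]\qquad(u,v\in V).$$
Since $\dim V\ge2$, there is $v\ne0$ with $\gamma'[v]=0$. Hence $\gamma'=0$, and $f-\gamma f_0$ is affine. Being permutation invariant, it is constant. This contradicts the assumption on $H$ and proves the claim.

*Step 2: an obtuse triangle.* By permutation invariance, assume that (11) holds at $\mu$ with $i=1$ and $j=2$. Let $N_l=\sum_{h\ge l}\mu_h$. Choose $\omega_l=1/N_l$ for $l\le3$. Choose any remaining valuations slightly above $\omega_3$, so that $\omega_lN_l<1$ for $l>3$. Exactly the first three prices maximize revenue at $\mu$, and each earns $1$.

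We have
$$\hat s_1=0,\qquad\hat s_2=-\hat e_1/N_2,\qquad\hat s_3=-(\hat e_1+\hat e_2)/N_3 .$$
These points are affinely independent because $K\ge3$. By (11),
$$\langle\hat s_1-\hat s_2,\hat s_3-\hat s_2\rangle=\frac{\mu_2}{N_2N_3}\Big(-\frac{\Gamma_{12}}{\mu_2}-\frac{\Gamma_{11}}{1-\mu_1}\Big)<0 .$$
Let $c$ be their circumcenter in the plane they span. Put $b_j=\hat s_j-c$ for $j\le3$, $R=|b_j|$ and $d=(b_1+b_3)/2$. The last inner product equals $2|d|^2-2\langle b_2,d\rangle$, so
$$\langle b_1,d\rangle=\langle b_3,d\rangle=|d|^2<\langle b_2,d\rangle. \tag{12}$$
In particular $d\neq0$.

The point $(1+t)d$ lies in the plane of the $b_j$. For small $t>0$ its barycentric coordinates are close to $(\frac12,0,\frac12)$, and (12) makes the middle one positive. Fix $t>0$ with $(1+t)d\in\operatorname{conv}\{b_1,b_2,b_3\}$.

*Step 3: revenue for large $k$.* Write markets as $\mu+v/k$ with $v\in V$, and define
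$$U_k(v)=k\Big(\max_js_j\cdot(\mu+v/k)-1\Big)-\langle c,v\rangle,$$
$$F_k(v)=k^2\big(f(\mu+v/k)-f(\mu)-f'(\mu)[v/k]\big).$$
An optimal plan for $\mu+\bar v/k$ maximizes $\mathbb E[U_k(v)-F_k(v)]$ subject to $\mathbb E[v]=\bar v$. Its revenue is
$$1+\frac{\langle c,\bar v\rangle+\mathbb E[U_k(v)]}k. \tag{13}$$

There is a constant $L$, independent of $k$, with $|U_k(v)|\le L|v|$. On each bounded set, $U_k$ eventually equals $U(v)=\max_{j\le3}\langle b_j,v\rangle$, and $F_k$ converges uniformly to $|v|^2/2$. Also, $F_k$ is convex with $F_k(0)=0$.

**Claim.** *Let $\xi\in V$ and $\bar v\in\xi+\operatorname{conv}\{b_j:\langle b_j,\xi\rangle=U(\xi)\}$. For any choice of optimal plans for $\mu+\bar v/k$, we have $\mathbb E[U_k]\to R^2+U(\xi)$ as $k\to\infty$.*

To prove this, put
$$\Delta_k(v)=U_k(v)-R^2-U(\xi),$$
$$G_k(v)=F_k(v)-U_k(v)-\langle\xi,v\rangle+\tfrac12(R^2+|\xi|^2)+U(\xi).$$
Optimal plans minimize $\mathbb E[G_k]$. Uniformly on bounded sets, $G_k$ converges to
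$$G(v)=\min_{j\le3}\Big\{\tfrac12|v-b_j-\xi|^2+U(\xi)-\langle b_j,\xi\rangle\Big\},$$
where the minimum is attained by any $j$ attaining $U(v)$. By assumption, $\bar v$ is an average of points $b_j+\xi$ at which $G=0$. That split is feasible for large $k$, so optimal plans satisfy $\limsup\mathbb E[G_k]\le0$.

For $j$ attaining $U(v)$,
$$U(v)-R^2-U(\xi)=\langle b_j,v-b_j-\xi\rangle-\big(U(\xi)-\langle b_j,\xi\rangle\big).$$
For any $n\ge1$, its absolute value is at most $R^2/(2n)+nG(v)$.

Next fix a radius $A$. For large $k$, $F_k\ge A^2/4$ on the sphere $|v|=A$. Convexity then gives $F_k(v)\ge A|v|/4$ for all feasible $v$ with $|v|\ge A$. All other terms in $G_k$ and $\Delta_k$ are bounded by a fixed multiple of $1+|v|$. So for $A$ large enough, $|\Delta_k|\le G_k$ on $|v|\ge A$ for all large $k$.

Combining the two regions, for each $n\geq 1$ and all large $k$,
$$|\Delta_k(v)|\le R^2/n+nG_k(v)\quad\text{for every feasible }v.$$
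Take expectations, let $k\to\infty$, and then let $n\to\infty$. This proves the Claim.

*Step 4: the disclosure.* Take $\mu^*=\mu+d/k$, and disclose the two segments $\mu+(1\pm t)d/k$ with equal weights. All three markets have full support for large $k$.

For $\bar v=d$ and $\bar v=(1+t)d$, the Claim applies with $\xi=0$ and gives the limit $R^2$. For $\bar v=(1-t)d$, it applies with $\xi=-td$, because by (12) the indices $1$ and $3$ attain $U(\xi)=-t|d|^2$. The limit is then $R^2-t|d|^2$.

By (13), the disclosure changes revenue by
$$\frac{-t|d|^2/2+o(1)}k,$$
uniformly over the choice of optimal plans. This is negative for large $k$, which proves (ii). ∎
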